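# A Pivotal Method and a Duality Theorem for Layered $\mathrm P_c$-Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A matrix is in $\mathrm P_c$ if all of its linear complementarity problems have connected solution sets. Cao and Ferris proved that Lemke's method processes such a matrix when it is also in $\mathrm Q_0$. We study *layered* matrices, which are block lower triangular with three diagonal blocks: a zero matrix, a nondegenerate matrix, and a $\mathrm Q_0$-matrix. They need not be in $\mathrm Q_0$, and solvability is NP-complete for them. We give a finite pivotal method that, for every layered $\mathrm P_c$-matrix, finds a solution or a short certificate that none exists. For rational data in this class, solvability is therefore in $\mathrm{NP}\cap\mathrm{coNP}$. Conversely, if the second block is in $\mathrm P$ and the third is in $\mathrm P_c$, the method is correct for all data and starting bases only when the matrix is in $\mathrm P_c$. Under the same hypotheses we obtain a finite sign test for $\mathrm P_c$.

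## 1. INTRODUCTION

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(q,M)$ asks for a vector $z$ with

$$z\ge 0,\qquad Mz+q\ge 0,\qquad z^{\top}(Mz+q)=0 .$$

We write $\mathrm{SOL}(q,M)$ for its solution set and $K(M)$ for the set of $q$ for which a solution exists. The matrix is in $\mathrm Q_0$ if a solution exists whenever the two inequalities are consistent, or equivalently if $K(M)$ is convex. It is in $\mathrm P$, in $\mathrm P_0$, or nondegenerate if its principal minors are positive, nonnegative, or nonzero, respectively. Cao and Ferris [6] introduced the class

$$M\in \mathrm P_c\quad\Leftrightarrow\quad \mathrm{SOL}(q,M)\text{ is connected or empty for every }q,$$

and proved that Lemke's method processes every matrix in $\mathrm P_c\cap\mathrm Q_0$. They hoped that this geometric hypothesis would reach beyond the class $\mathrm P_0\cap\mathrm Q_0$ treated in [1], and they asked for an effective test for $\mathrm P_c$.

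Later work shows that no new matrices are reached in this way. Jones and Gowda [14] proved that $\mathrm P_c$-matrices are fully semimonotone. The recent proof of Stone's conjecture by Miri and Effati [16] then gives $\mathrm P_c\cap\mathrm Q_0\subset\mathrm P_0$. Any further algorithmic benefit of connectedness must therefore be sought outside $\mathrm Q_0$. There a feasible problem may be unsolvable, so Farkas' lemma no longer supplies the certificates that an algorithm needs.

We call $M$ *layered* if it is given in the form

$$M=\begin{pmatrix}0&0&0\\ A&N&0\\ C&G&D\end{pmatrix},\qquad N\text{ nondegenerate},\quad D\in \mathrm Q_0, \tag{1}$$

where any diagonal block may be absent. Every LCP can be rewritten in this form, even with $N=I$ and $D=0$, although the rewriting need not preserve membership in $\mathrm P_c$.

Our principal result, Theorem 6 in Section 2, is that a pivotal method processes every layered $\mathrm P_c$-matrix. By this we mean that it finds a solution or proves that $\mathrm{SOL}(q,M)=\varnothing$. Neither $K(M)$ nor the solution sets need be convex. The theorem also has a converse, and it translates connectedness into a sign condition on $M$. When only the block $D$ is present, the processing statement is that of [6], which we use for that block.

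Section 3 draws the consequences. For layered matrices, connectedness moves solvability from NP-complete into $\mathrm{NP}\cap\mathrm{coNP}$. When $D$ is positive semidefinite, testing for connectedness is coNP-complete. The class includes linear inequalities, $\mathrm P$-matrix problems, and the inequality systems of mean payoff games.

The closest results in complementarity theory assume convex solution sets. These are the duality theorem for sufficient matrices [11], the characterization of those matrices by the criss-cross method [13], and the treatment of column sufficient matrices in [15]. Connectedness for block triangular matrices is studied in [12]. Elsewhere, Bodirsky and Mamino [5] placed tropically convex semilinear constraint problems in $\mathrm{NP}\cap\mathrm{coNP}$. Their sets are closed under componentwise maximum, and we assume no such closure property.

## 2. TERMINATION OF THE PIVOTAL METHOD

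A *polyhedral set* is a finite union of closed convex polyhedra. A *box* is a product of compact intervals, some of which may be points. We count the empty set as connected, and call a set *box-connected* if its intersection with every box is connected. The indicator function of a set or condition is written $[\,\cdot\,]$, and $e$ is a vector of ones.

The Euler characteristic $\chi$ is the linear functional on the span of the indicator functions of polyhedra that equals $1$ on each nonempty polyhedron [3, Section I.7]. We use three facts about a polyhedral set $Y$ and a linear map $L$.

**(F1)** If the fibers of $L$ on $Y$ are connected, then $Y$ and $LY$ have equally many components.

**(F2)** If the nonempty fibers have $\chi=1$, then $\chi(Y)=\chi(LY)$.

**(F3)** $\chi(Y\cap\{Lv\le s'\})=\chi(Y\cap\{Lv\le s\})$ for all $s'\ge s$ close enough to $s$.

For (F1), the components of $Y$ are polyhedral, so their images are closed, connected and disjoint. For the others, write $[Y]=\sum\sigma_i[Q_i]$ with polyhedra $Q_i$. Under the hypothesis of (F2) we have $\sum\sigma_i[LQ_i]=[LY]$, and we apply $\chi$. Fact (F3) holds for each $Q_i$, because the set of $s$ giving a nonempty intersection is closed and upward closed.

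The first lemma uses the slicing argument familiar from the theory of semi-monotone sets [4].

**LEMMA 1.** *A polyhedral set $Y$ is box-connected if and only if $\chi(Y\cap B)=1$ for every box $B$ that meets $Y$.*

*Proof.* Assume either property. We prove both for $Y\cap B$ by induction on $\dim B$, the case of a point being trivial. Project $Y\cap B$ onto a coordinate that varies on $B$. By induction, the nonempty fibers are connected and have $\chi=1$. The image consists of $m$ disjoint compact intervals for some $m$. By (F1) and (F2), $Y\cap B$ has $m$ components and Euler characteristic $m$. Either property forces $m\le1$. ∎

Partition $z=(x,y,\lambda)$ and $q=(h,p,r)$ according to (1). When $N\in\mathrm P$, let $y(p)$ be the unique solution of $\mathrm{LCP}(p,N)$, which is continuous in $p$ [8], and put

$$S(p,r):=\{x\mid r+Cx+G\,y(p+Ax)\in K(D)\}.$$

These sets are polyhedral, and

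$$S(p,r)-x^0=S(p+Ax^0,\ r+Cx^0). \tag{2}$$

**LEMMA 2.** *A layered matrix is in $\mathrm P_c$ if and only if $N\in\mathrm P$, $D\in\mathrm P_c$, and every $S(p,r)$ is box-connected.*

*Proof.* Let $M\in\mathrm P_c$ and take $h>0$, which forces $x=0$. The set $\mathrm{SOL}(p,N)$ is finite, and for large $r$ it is the projection of $\mathrm{SOL}(q,M)$. Hence it has at most one point. If $N\notin\mathrm P$, some $\xi\ne0$ has $\xi_i(N\xi)_i\le0$ for all $i$ [8, Theorem 3.3.4]. Its positive and negative parts $\xi_+,\xi_-$ are then two solutions for $p=(N\xi)_+-N\xi_+$. Thus $N\in\mathrm P$. Now $\mathrm{SOL}(q,M)$ is a copy of $\mathrm{SOL}(r+Gy(p),D)$, so $D\in\mathrm P_c$.

Next assume $N\in\mathrm P$ and $D\in\mathrm P_c$. There is no solution unless $h\ge0$. In that case $\mathrm{SOL}(q,M)$ projects with connected fibers onto

$$S(p,r)\cap\{x\ge0\mid x_j=0\text{ whenever }h_j>0\}.$$

By (F1) and (2), $M\in\mathrm P_c$ exactly when every $S(p,r)$ has connected intersection with every product of points and half lines $[l_j,\infty)$. This condition follows from box-connectedness by taking increasing unions.

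Conversely, two closed sets are connected if their union and their intersection are connected. Cutting at $x_j=u_j$ therefore lets us replace $[l_j,\infty)$ by $[l_j,u_j]$. Induction on the number of replaced factors gives all boxes. ∎

For the rest of this section $M$ is layered and $N\in\mathrm P$. We describe the method for $h\ge0$.

Choose $u\ge0$ such that $u_j=0$ whenever $h_j>0$, and such that the problem, if solvable, has a solution with $x\le u$. Cramer's rule provides such a vector. Choose $\bar\mu>0$ with $r+Gy(p)+\bar\mu e>0$. We call these choices *admissible*. In the variables $v=(x,\mu,y,\lambda)$, consider the constraints

$$\begin{gathered}
0\le x\le u,\qquad 0\le\mu\le\bar\mu,\\
\lambda\ge0,\qquad r+Cx+Gy+D\lambda+\mu e\ge0,\\
y\ge0,\qquad p+Ax+Ny\ge0 .
\end{gathered} \tag{3}$$

Those on the first line are the *bounds*. On the last line, the $i$th inequalities of the two groups form a *pair*. The partner of a paired constraint $k$ is denoted by $k'$.

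Write the constraints as $f_k(v)=a_kv+b_k\ge0$. Let $b^0$ be the vector of constants in (3), and for arbitrary $b$ define

$$X(b):=\{v\mid f_k(v)\ge0\text{ for all }k,\quad f_k(v)f_{k'}(v)=0\text{ for all pairs}\}.$$

Since $D\in\mathrm Q_0$, the problem is solvable exactly when the minimum of $\mu$ on $X(b^0)$ is zero.

We also need certain subsystems. Let $E$ and $F$ be disjoint sets of constraints, each member of $F$ being the partner of a member of $E$. Define $X(E,F;b)$ like $X(b)$, but impose $f_k=0$ for $k\in E$ and drop the inequality $f_k\ge0$ for $k\in F$. The hypothesis $N\in\mathrm P$ enters through the following fact.

**(U)** Fix $x$ and $b$, and impose on each pair one of the conditions $f_k=0$, $f_{k'}=0$, or $\min(f_k,f_{k'})=0$. Then exactly one $y$ satisfies these conditions, and it is continuous in $(x,b)$.

Indeed, eliminating the equations leaves an LCP whose matrix is a Schur complement in a principal submatrix of $N$, and so is in $\mathrm P$. By (U), $(x,\mu,y)$ is bounded on $X(E,F;b)$, and the projection $\pi(v)=(x,\mu)$ has convex fibers there.

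An *objective* is either the function $\mu$ or a sum of gradients $a_k$ over a set of paired constraints. Objectives do not involve $\lambda$, so they are bounded on each $X(E,F;b)$. We call $b$ *generic* if it satisfies two conditions.

**(G1)** At every point, the gradients of the vanishing $f_k$ are linearly independent.

**(G2)** For each objective $\phi$, distinct representations $\phi=\sum c_ka_k$, each using linearly independent gradients, give distinct values of $\sum c_kb_k$.

The nongeneric vectors form a finite union of hyperplanes. We may therefore move any chosen components of a generic $b$ arbitrarily close to prescribed values while keeping $b$ generic. Also, $b^\epsilon:=b^0+(\epsilon,\epsilon^2,\dots)$ is generic for all small $\epsilon>0$.

A *basis* is a set $T$ of constraints that meets every pair and whose gradients form a basis of the linear functions of $v$. It determines a point $v_T(b)$ by $f_k=0$, $k\in T$, and it is *feasible* if $v_T(b)\in X(b)$. A constraint $k\in T$ is *releasable* if it is unpaired or if $k'\in T$.

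**Pricing a basis $T$.** Start with $\phi=\mu$ and $E=\varnothing$.

1. Write $\phi=\sum_{k\in T}c_ka_k$, and let $J=\{k\in T\setminus E\mid c_k<0\}$.
2. If $J=\varnothing$, stop and call $T$ *terminal*.
3. If some $k\in J$ is releasable, stop and select any such $k$.
4. Otherwise add $\{k\mid c_k\ne0\}$ to $E$, replace $\phi$ by $\sum_{k\in J}a_{k'}$, and return to step 1.

Each return enlarges $E$, so there are at most $|T|+1$ rounds. Pricing does not depend on $b$.

The method works with $b=b^\epsilon$ and moves between feasible bases. When $k$ is selected, it increases $f_k$, holding the other constraints of $T$ at zero, until a new constraint vanishes and replaces $k$. One feasible starting basis consists of the lower bounds on $x$, the constraints $\lambda\ge0$, the upper bound on $\mu$, and one member of each pair, found by Lemke's method for $N$.

At a terminal basis the method examines $v_T(b^0)$. If $\mu>0$ there, it declares the problem unsolvable. If $\mu=0$, it keeps $x$ and $y$ and obtains $\lambda$ by applying Lemke's method to $\mathrm{LCP}(r+Cx+Gy,D)$.

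The first round of pricing is the usual stationarity test for linear programs with complementarity constraints [10]. The later rounds resemble the secondary criteria used in policy iteration for mean payoff problems, and they are needed even in dimension three. For

$$M=\begin{pmatrix}0&0&0\\-1&1&0\\0&1&0\end{pmatrix}\in\mathrm P_c,\qquad q=\begin{pmatrix}0\\1\\-1\end{pmatrix},$$

we have $y=\max(x-1,0)$ and require $y\ge1$. The point with $x=0$ and $\mu=1$ is a local minimum of $\mu$. The second round has objective $y-x$ and moves to $x=1$, after which $\mu$ falls to zero.

**LEMMA 3.** *For generic $b$, the method reaches a terminal basis from any feasible basis after finitely many pivots. Its path lies in $X(b)$, and $\mu$ never increases along it.*

*Proof.* Suppose $k$ is selected in round $j$, the objectives so far being $\phi_1,\dots,\phi_j$. Since $T\setminus\{k\}$ meets every pair, the move stays in $X(b)$. It has positive length by (G1), and finite length because the bounded function $\phi_j$ decreases. Since $k\notin E$, the representations of $\phi_1,\dots,\phi_{j-1}$ do not use $a_k$. These functions are therefore constant during the move, and they have the same representations in the new basis.

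Associate with $T$ the sequence of values of $\phi_1,\dots,\phi_j$ at $v_T(b)$. Pricing the new basis either stops before round $j$, or reaches round $j$ with the same objective at a smaller value. In both cases the sequence decreases in dictionary order, a proper prefix counting as smaller. Hence no basis repeats. ∎

To prove that a terminal basis is globally optimal, we show that the topological hypothesis passes from each round of pricing to the next. Call $(E,F,\phi)$ *good* if, for all generic $b$ and all real $t$, the set $X(E,F;b)\cap\{\phi\le t\}$ is empty or has $\chi=1$.

**LEMMA 4.** *Let $\phi$ be an objective and let $(E,F,\phi)$ be good. Let $\phi=\sum c_ka_k$, where the support of $c$ has linearly independent gradients and is disjoint from $F$. Put*

$$J=\{k\notin E\mid c_k<0\},\qquad E^+=E\cup\{k\mid c_k\ne0\}.$$

*Suppose that $J\neq\varnothing$ and that every $k\in J$ has a partner $k'\notin E^+$. Put*

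$$F^+=F\cup\{k'\mid k\in J\},\qquad \phi^+=\sum_{k\in J}a_{k'} .$$

*Then:*

1. *$(E^+,F^+,\phi^+)$ is good.*
2. *If $b$ is generic, $v$ minimizes $\phi^+$ on $X(E^+,F^+;b)$, and $f_{k'}(v)>0$ for all $k\in J$, then $v$ minimizes $\phi$ on $X(E,F;b)$.*

*Proof.* Let $b$ be generic, and write

$$X=X(E,F;b),\qquad Y=X(E^+,F^+;b),\qquad \tau=-\sum c_kb_k .$$

We may assume $Y\ne\varnothing$. Since $\phi-\tau=\sum c_kf_k$, we have $\phi=\tau$ on $Y$. Neither $Y$ nor $\tau$ depends on the constants $b_{k'}$, $k\in J$. Define

$$U_k=Y\cap\{f_{k'}\le0\},\qquad U=\bigcup_{k\in J}U_k .$$

*Step 1. We claim that*

$$\chi(Y)-\chi(U)=\begin{cases}1&\text{if }X\neq\varnothing\text{ and }\min_X\phi=\tau,\\0&\text{otherwise.}\end{cases} \tag{4}$$

By goodness, the right side of (4) equals

$$\chi(X\cap\{\phi\le\tau\})-\chi(X\cap\{\phi\le\tau-\delta\}) \tag{5}$$

for small $\delta>0$. We compute this difference in a second way. For each pair disjoint from $E$, use the identity

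$$[f_kf_{k'}=0]=[f_k=0]+[f_{k'}=0]-[f_k=f_{k'}=0]. \tag{6}$$

Multiplying out gives $[X]=\sum_Z\sigma_Z[Q_Z]$ with signs $\sigma_Z=\pm1$. Here $Z$ consists of $E$ and a nonempty subset of each such pair, and

$$Q_Z=\{v\mid f_k=0\ (k\in Z),\quad f_k\ge0\ (k\notin F)\}.$$

Thus (5) is the sum of $\sigma_Z$ over the nonempty $Q_Z$ on which $\phi$ has minimum $\tau$.

Let $H=\{v\mid f_k=0\text{ whenever }c_k\ne0\}$. If $J\subset Z$ and $Q_Z$ meets $H$, the identity $\phi-\tau=\sum c_kf_k$ shows that the minimum on $Q_Z$ is $\tau$.

Conversely, suppose that this minimum is $\tau$. Linear programming duality gives $\phi=\sum\tilde c_ka_k$, where $\tilde c$ is supported on constraints vanishing at a minimizer and $\tilde c_k\ge0$ for $k\notin Z$. Then $-\sum\tilde c_kb_k=\tau$, so $\tilde c=c$ by (G1) and (G2). Hence $J\subset Z$, and the minimizer lies in $H$.

It follows that (5) is the value of $\chi$ on $\sum_{Z\supset J}\sigma_Z[Q_Z\cap H]$. For $k\in J$, the restriction $Z\supset J$ removes the middle term of (6). On $\{f_{k'}\ge0\}$ the remaining terms equal $[f_k=0][f_{k'}>0]$. The other factors are unchanged. The sum is therefore

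$$[Y]\prod_{k\in J}[f_{k'}>0]=[Y]-[U],$$

which proves (4).

*Step 2. The set $Y$ has $\chi=1$ and is connected.*

Apply (U) with an equation from $E$ for each pair meeting $E$, the equation $f_k=0$ for each $k\in J$, and complementarity for the other pairs. The solution $\hat y(x)$ is independent of the $b_{k'}$, $k\in J$, and is bounded when $x$ satisfies the bounds.

Temporarily make these $b_{k'}$ large, keeping $b$ generic. Then $U=\varnothing$ and $Y\subset X$. Also $f_{k'}>0$ at $(x,\hat y(x))$ for $k\in J$, so $\hat y(x)$ satisfies complementarity for these pairs too. By uniqueness in (U), every point of $X$ has $y=\hat y(x)$. Hence $f_k=0$ on $X$ for $k\in J$, and so $\min_X\phi=\tau$. Now (4) gives $\chi(Y)=1$. This holds for every generic $b$ for which $Y$ is nonempty.

Return to the original $b$, and let $B$ be a box meeting $\pi Y$. We may assume that $B$ lies within the bounds. A coordinate having a bound in $E^+$ is constant on $Y$, so $B$ imposes no restriction on it. For the other coordinates, move each bound that differs from the corresponding face of $B$ to a position just outside that face, keeping $b$ generic. The resulting set $Y$ has $\chi=1$ by what was just proved. By (F3) and (F2), $\chi(\pi Y\cap B)=1$. Lemma 1 and (F1) now show that $Y$ is connected.

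*Step 3. Every nonempty union of sets $U_k$ has $\chi=1$.*

Unwanted sets $U_k$ can be made empty by increasing $b_{k'}$, so it is enough to treat $U$. If $U=Y$, apply Step 2. Otherwise $\min_{k\in J}f_{k'}$ takes both a positive and a nonpositive value on the connected set $Y$. It therefore vanishes at some $w\in Y$. Then $w\in X$, and $f_k(w)=f_{k'}(w)=0$ for some $k\in J$.

By (G1), we can move from $w$ so that $f_k$ increases while all other vanishing constraints remain zero. A short move stays in $X$, and it takes $\phi$ below $\tau$ because $c_k<0$. By (4), $\chi(U)=\chi(Y)=1$.

*Step 4. The functions $f_{k'}$, $k\in J$, have a common minimizer on $Y$.*

If every $U_k$ is nonempty, inclusion–exclusion and Step 3 give

$$\chi\Big(\bigcap_{k\in J}U_k\Big)=\sum_{\varnothing\ne R\subset J}(-1)^{|R|-1}\chi\Big(\bigcup_{k\in R}U_k\Big)=1 .$$

Let $m_k=\min_{w\in Y}a_{k'}w$. Varying the $b_{k'}$ and using (F3), we obtain

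$$\chi\big(\{w\in Y\mid a_{k'}w\le s_k\text{ for all }k\in J\}\big)=1\qquad\text{for every }s\ge m. \tag{7}$$

In particular this set is nonempty for $s=m$.

*Step 5. Conclusion.*

Suppose $Y\cap\{\phi^+\le t\}$ is nonempty, and consider

$$W=\Big\{(w,s)\ \Big|\ w\in Y,\quad a_{k'}w\le s_k\ (k\in J),\quad \sum_{k\in J}s_k\le t\Big\}.$$

Projection onto $w$ maps $W$ onto $Y\cap\{\phi^+\le t\}$ with convex fibers. Projection onto $s$ maps $W$ onto the simplex $\{s\ge m,\ \sum s_k\le t\}$, and its fibers have $\chi=1$ by (7). Two applications of (F2) prove assertion 1.

For assertion 2, Step 4 shows that a minimizer $v$ of the sum $\phi^+$ minimizes each $f_{k'}$. These functions are then positive throughout $Y$, so $U=\varnothing$ and $v\in X$. By (4) and Step 2, $\min_X\phi=\tau=\phi(v)$. ∎

The last lemma removes the perturbation.

**LEMMA 5.** *Suppose $v_T(\tilde b)$ minimizes $\mu$ on $X(\tilde b)$ for a sequence of vectors $\tilde b\ge b$ tending to $b$. Then $v_T(b)$ minimizes $\mu$ on $X(b)$.*

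*Proof.* The limit $v_T(b)$ lies in $X(b)$. Suppose that $w\in X(b)$ has a smaller value of $\mu$, so that the upper bound on $\mu$ is slack at $w$. Keep its $x$ and $\lambda$, recompute $y$ for $\tilde b$ by (U), and increase $\mu$ enough to restore the second line of (3). This gives points of $X(\tilde b)$ tending to $w$, which contradicts the optimality of $v_T(\tilde b)$. ∎

Call a vector $\xi$ *compatible* with a basis $T$ if

- $a_k\xi\ge0$ for every $k\in T$, and
- for every paired $k\in T$ with $a_k\xi>0$, we have $a_{k'}\xi=0$ if $k'\in T$, and $a_{k'}\xi<0$ if $k'\notin T$.

We can now prove the main result. By Lemma 2, its hypotheses on $N$ and $D$ hold for every layered $\mathrm P_c$-matrix.

**THEOREM 6.** *Let $M$ be layered, with $N\in\mathrm P$ and $D\in\mathrm P_c$. The following are equivalent:*

1. *$M\in\mathrm P_c$.*
2. *Every vector $\xi$ compatible with a terminal basis has $\xi_\mu\ge0$.*
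3. *For every $q$, all admissible $u$ and $\bar\mu$, every feasible starting basis and every choice of pivots, the method finds a solution of $\mathrm{LCP}(q,M)$ or correctly declares that there is none.*

*Proof.* 1 ⇒ 2: We first check that $(\varnothing,\varnothing,\mu)$ is good. For any $b$ and $t$, translating $y$ and $\lambda$ shows that $\pi(X(b)\cap\{\mu\le t\})$ is empty or is the intersection of a box with a set of the form

$$\{(x,\mu)\mid x\in S(p,r+\mu e)\}.$$

Within any box, a point of this set can be moved to the top face by increasing $\mu$. The section on that face is connected by Lemma 2. The set is thus box-connected, and Lemma 1 and (F2) give goodness.

Let $T$ be a terminal basis that is feasible for a generic $b$, and put $v=v_T(b)$. Let $E_j$ and $\phi_j$ be the data at the start of round $j=1,\dots,m$ of pricing. Let $F_j$ consist of the partners of the members of the sets $J$ of earlier rounds. Then $E_j\subset T$ and $F_j\cap T=\varnothing$, and $v\in X(E_j,F_j;b)$.

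In every round before the last, each $k\in J$ has a partner $k'\notin T$, and $f_{k'}(v)>0$ by (G1). Lemma 4 therefore applies in these rounds, and all the triples $(E_j,F_j,\phi_j)$ are good. In the last round $J=\varnothing$, so $v$ minimizes $\phi_m$ on $X(E_m,F_m;b)$. Applying the second assertion of Lemma 4 for $j=m-1,\dots,1$, we find that $v$ minimizes $\mu$ on $X(b)$.

Now let $T$ be any terminal basis and let $\xi$ be compatible with it. Set $b_k=0$ for $k\in T$. Set $b_{k'}=-a_{k'}\xi>0$ whenever $k\in T$, $a_k\xi>0$ and $k'\notin T$. Make all other constants large and positive. Then $v_T(b)=0$ and $\xi\in X(b)$. Every constraint outside $T$ is slack at $0$, so $T$ remains feasible for all nearby $\tilde b$. The preceding argument, applied to generic $\tilde b\ge b$, and Lemma 5 show that $0$ minimizes $\mu$ on $X(b)$. Hence $\xi_\mu\ge0$.

2 ⇒ 3: By Lemma 3 the method reaches a terminal basis $T$, feasible for all small $\epsilon$. If $w\in X(b^\epsilon)$, then $w-v_T(b^\epsilon)$ is compatible with $T$, since the constraints outside $T$ are slack at $v_T(b^\epsilon)$. Hence $v_T(b^\epsilon)$ minimizes $\mu$, and by Lemma 5 so does $v_T(b^0)$. If the minimum is positive, there is no solution. If it is zero, $\mathrm{LCP}(r+Cx+Gy,D)$ is feasible, and Lemke's method solves it because $D\in\mathrm P_c\cap\mathrm Q_0$ [6, Theorem 2].

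3 ⇒ 1: Suppose $M\notin\mathrm P_c$. By Lemma 2 some $S(p,r)\cap B$ is disconnected. Take the box $B$ of least dimension. By (F1), the projection of this set onto a coordinate $x_j$ that varies on $B$ is disconnected. Define

$$\nu(x)=\min\{\mu\ge0\mid x\in S(p,r+\mu e)\},\qquad \psi(t)=\min\{\nu(x)\mid x\in B,\ x_j=t\}.$$

Both functions are continuous, since $K(D)$ is closed and is unchanged by adding the nonnegative orthant. There are $t_1<t_2<t_3$ and $\eta>0$ with

$$\psi(t_1)=\psi(t_3)=0,\qquad \psi(t_2)=3\eta .$$

Let $t_0$ be the last point of $[t_1,t_2]$ at which $\psi=\eta$, and raise the lower bound on $x_j$ in $B$ to $t_0$. By (2) we may translate so that this box is $[0,u]$. Take $h=0$ and an admissible $\bar\mu>3\eta$. The problem has a solution in the box, with $x_j=t_3$, so $u$ is admissible.

The lower limit on $\mu$ above $x$ in $X(b^\epsilon)$ tends uniformly to $\nu(x)$. For small $\epsilon$, therefore:

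- some point of $X(b^\epsilon)$ has $x_j=t_0$ and $\mu<2\eta$;
- no point has $x_j=t_2$ and $\mu\le2\eta$;
- every point with $x_j\le t_2$ has $\mu\ge\eta/2$.

Choose one vanishing member of each pair at the first of these points. Minimize $\mu$ over the polyhedron in $X(b^\epsilon)$ on which those members vanish. An optimal vertex gives a feasible basis with $\mu<2\eta$ and, by convexity, $x_j<t_2$. Started there, the method cannot cross $x_j=t_2$, by Lemma 3. It ends with $\mu\ge\eta/2$. There are finitely many bases, so for small $\epsilon$ the unperturbed value of $\mu$ is positive as well. The method thus declares a solvable problem unsolvable. ∎

No numerical value of $\epsilon$ is required. Every comparison is between polynomials in $\epsilon$ and is decided lexicographically, as in [6].

## 3. RELATIONSHIP TO OTHER CLASSES

Solvability is NP-complete for general matrices [7] and for $\mathrm P_0$-matrices [15]. The first part of the next theorem is a variant of the latter fact. It shows that the layered form alone gives no advantage.

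**THEOREM 7.** *Let the data be rational, with the partition in (1) given.*

1. *Solvability is NP-complete for layered matrices, even with $N=I$ and $D=0$.*
2. *Under the promise that $M$ is a layered $\mathrm P_c$-matrix, both solvability and unsolvability have certificates that can be checked in polynomial time. Unless $\mathrm{NP}=\mathrm{coNP}$, no NP-complete problem has a polynomial many-one reduction to these instances.*
3. *For matrices of the block form (1) with $D$ positive semidefinite, it is coNP-complete to decide whether $N$ is nondegenerate and $M\in\mathrm P_c$.*

*Proof.* 1: A solvable LCP has a solution of polynomial size. Given any $\mathrm{LCP}(s,L)$, take $h=0$, $N=I$, $A=L-I$ and $p=s$. Then $x-y=\min(x,s+Lx)$. Let the third block row, with $D=0$, express $s+Lx\ge0$ and $y-x\ge0$. The $x$-parts of the solutions are exactly the solutions of $\mathrm{LCP}(s,L)$.

2: Admissible $u$ and $\bar\mu$ can be computed in polynomial time from Cramer's rule. By Theorem 6, a problem with $h\ge0$ is unsolvable if and only if some terminal basis is feasible for all small $\epsilon$ and has $\mu>0$ at $\epsilon=0$. These properties are checked by one matrix inversion, the pricing procedure, and lexicographic sign tests.

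3: A positive semidefinite matrix is in $\mathrm Q_0$ and has convex solution sets [8]. By Lemma 2 and Theorem 6, a negative answer is certified either by a nonpositive principal minor of $N$, or by a terminal basis and a compatible $\xi$ with $\xi_\mu<0$. Once the signs of the $a_k\xi$ are fixed, the conditions on $\xi$ are linear, so $\xi$ may be taken of polynomial size. When only the block $N$ is present, the question is whether $N\in\mathrm P$, which is coNP-complete [9]. ∎

Layered $\mathrm P_c$-matrices include all of $\mathrm P_c\cap\mathrm Q_0$. With $N$ absent and $D=0$, they also express arbitrary linear inequalities. We next give two families that go beyond these.

For $N\in\mathrm P$ and a diagonal matrix $\Delta$ with entries in $[0,1]$, put

$$Y_\Delta=-(I-\Delta+\Delta N)^{-1}\Delta A,\qquad C_\Delta=C+GY_\Delta .$$

The inverse exists because its determinant is a convex combination of principal minors of $N$, the empty minor being $1$.

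**THEOREM 8.** *A layered matrix with $D=0$ is in $\mathrm P_c$ in each of the following cases:*

1. *$N=G=I$, $A=U-V$ and $C=U-R$, where $U,V\ge0$ have row sums at most one and each row of $R$ is a unit coordinate vector.*
2. *$N\in\mathrm P$, and the sign of each minor of $C_\Delta$ is independent of $\Delta$.*

*Proof.* 1: Here

$$S(p,r)=\{x\mid Rx\le\max(Ux+r,\ Vx+r-p)\}. \tag{8}$$

This set is closed under componentwise maximum and under subtraction of $te$, $t\ge0$. If $x$ and $x'$ lie in it and in a box, then so does the path $\max(x,x'-te)$, $t\ge0$, which joins $\max(x,x')$ to $x$. The same holds with $x$ and $x'$ exchanged, and Lemma 2 applies.

2: We verify condition 2 of Theorem 6. Let $T$ be terminal and let $\xi$ be compatible with it. In the first round of pricing, all releasable constraints have nonnegative coefficients. Let $c\ge0$ collect the coefficients of the inequalities $r+Cx+Gy+\mu e\ge0$, and let $\beta^\top x$ be the contribution of the bounds on $x$. If $c=0$, then $T$ contains the lower bound on $\mu$, so $\xi_\mu\ge0$.

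Suppose $c\ne0$. A pair with both members in $T$ has two nonnegative coefficients. We can therefore choose $\Delta$ so that the contribution of every pair vanishes when $y=Y_\Delta x$. Evaluating the representation there, with $\mu=0$ and $\lambda=0$, gives

$$c^\top C_\Delta+\beta^\top=0 .$$

Compatibility gives $(a_k\xi)(a_{k'}\xi)\le0$ for each pair, so $\xi_y=Y_{\Delta'}\xi_x$ for some $\Delta'$. The signs of the maximal minors of a matrix of full column rank determine the sign patterns of its row dependencies. Applying this to $\binom{C_\Delta}{I}$ and $\binom{C_{\Delta'}}{I}$ gives $(\tilde c,\tilde\beta)$ with the signs of $(c,\beta)$ and $\tilde c^\top C_{\Delta'}+\tilde\beta^\top=0$. Since $a_k\xi\ge0$ for $k\in T$,

$$0\le\tilde c^\top(C_{\Delta'}\xi_x+\xi_\mu e)+\tilde\beta^\top\xi_x=(\tilde c^\top e)\,\xi_\mu .$$

Thus $\xi_\mu\ge0$. ∎

The systems (8) include those that encode mean payoff games [2], and their membership in $\mathrm{NP}\cap\mathrm{coNP}$ is known [5]. Provided that (8) has at least one inequality, the matrix is not in $\mathrm Q_0$: for $h>0$, $p=0$ and $r<0$, a large $y$ is feasible but there is no solution.

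The second family contains every layered matrix with $D=0$, $N\in\mathrm P$, all minors of $C$ nonzero, and $G$ sufficiently small. Its members satisfy no prescribed sign pattern. Theorem 6 treats both families by the same method and with the same certificate.

## 4. CONCLUSIONS

For layered matrices, connected solution sets are enough to give a finite pivotal method and a theorem of the alternative, without convexity of $K(M)$. Given the necessary conditions on the diagonal blocks, connectedness is exactly what makes the method correct from every starting basis.

Two limitations remain. We prove no polynomial bound on the number of pivots, and a polynomial algorithm for this class would solve both $\mathrm P$-matrix problems and mean payoff games in polynomial time. We also do not treat $\mathrm P_c$-matrices that are not layered. If $N$ has a zero principal minor, an arbitrarily small perturbation can destroy solutions, and the proof of Lemma 5 fails. Whether solvability is in $\mathrm{NP}\cap\mathrm{coNP}$ for the whole of $\mathrm P_c$ is left open.
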